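\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\Ball}{\mathtt{Ball}}
\newcommand{\ropt}{r_{\mathtt{opt}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title{How Accurate Can Uniform Sampling Be for\\ Euclidean $k$-Center Clustering with Outliers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Liu and Ding showed that, when no optimal cluster is too small, $k$-center clustering with exactly $z$ outliers can be approximated from a uniform sample whose size is independent of the input size and the dimension. Their ratio is $4$, or $3$ if the sample is clustered exactly. We ask for the best possible ratio with $O(k)$ centers. In Euclidean space the answer is
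\[
\rho=\sqrt{\frac{71+17\sqrt{17}}{32}}\approx 2.0998 .
\]
For every fixed $\delta>0$, a greedy algorithm achieves $\rho+\delta$ with $O(k)$ centers, from $O(k\log k)$ samples, in time polynomial in $k$ and linear in the dimension. It does not need to know $z$. Conversely, no algorithm that reads $o(n)$ of the $n$ points achieves $\rho-\delta$, even with unlimited time and $k(\log k)^{0.49}$ centers. The improvement is specific to the geometry: in general metrics the ratio cannot drop below $4$ with $(1-\delta)k\ln k$ centers.
\end{abstract}

\section{Introduction}
\label{sec-intro}

In $k$-center clustering with outliers, we cover all but $z$ of $n$ points by $k$ balls of the smallest possible common radius. For large $n$, one would like to choose the centers from a uniform sample. Most guarantees for this approach allow the algorithm to discard more than $z$ points, so that rare points missed by the sample can be ignored.

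Huang, Liu and Ding~\cite{HLD} showed how to discard \textbf{exactly $z$ outliers}. They call an instance $(\epsilon_1,\epsilon_2)$-\emph{significant} if every optimal cluster has at least $\frac{\epsilon_1}{k}n$ points and $z=\frac{\epsilon_2}{k}n$. For constant $\epsilon_1$ and $\epsilon_2$, they use $O(k\log k)$ samples to obtain ratio $4$ with $k+O(\log k)$ centers. If $\epsilon_1/\epsilon_2$ is large enough, they also obtain ratio $c+2$ with $k$ centers from any $c$-approximation on the sample.

Both proofs use only the triangle inequality. The loss comes from the points that the sample has not seen: these can lie anywhere in an optimal ball, and there is no outlier budget left for them. The loss can be reduced by using more centers. For instance, a sample of size $O(k\log k)$ meets every optimal cluster, so returning the entire sample gives ratio $2$. This suggests our question. \emph{What is the best ratio obtainable from a sample with $O(k)$ centers, and does Euclidean geometry help?}

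\medskip
\textbf{Our contributions and key ideas.} We determine this ratio. Throughout the paper,
\begin{equation}
q=\frac{\sqrt{17}-1}{8},\qquad
\rho^2=\frac{(1+q)^2(1+2q)}{2q}=(1+q)(1+2q)^2=\frac{71+17\sqrt{17}}{32}.
\label{for-rho}
\end{equation}
The identities follow from $4q^2=1-q$. Numerically, $q\approx0.3904$ and $\rho\approx2.0998$.

Our algorithm (Theorem~\ref{the-upper}) has ratio $\rho+O(\delta)$ with $O(\frac{k}{\epsilon_1\delta^2})$ centers, for any number of outliers. It repeatedly finds a ball that contains many sample points and is not yet well covered. It then opens a center at \textbf{the midpoint between the center of the ball and the mean of those sample points}. We do not try to put a center inside every optimal cluster. Several nearby centers may share the work of covering one optimal ball.

The matching lower bound (Theorem~\ref{the-lower}) holds for every $\epsilon_1<1$ and $\epsilon_2>0$. So it applies even when the clusters have almost equal sizes and each is far larger than the set of outliers. It also applies to adaptive algorithms with unlimited running time. Its main ingredient is a set of grid points that is hard to cover by axis-parallel lines, embedded in Euclidean space by a tensor product.

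Table~\ref{tab-1} summarizes the picture. The lower bounds in the other entries are much easier, and we prove them in Appendix~\ref{sec-ext}.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Number of centers & $k+o(k)$ & $Ck$ & $O(k\log k)$\\
\midrule
Euclidean space & $3$ & $\boldsymbol{\rho\approx 2.0998}$ & $2$\\
General metric & $4$ & $4$ & $2$\\
\bottomrule
\end{tabular}
\caption{Optimal ratios of sublinear algorithms as $k\to\infty$, for fixed $\epsilon_1<1$ and $\epsilon_2$. The middle column is the limit as the constant $C$ grows. The upper bounds $4$ and $3$ are from~\cite{HLD}; the latter uses an exact solver and large $\epsilon_1/\epsilon_2$.}
\label{tab-1}
\end{table}

\subsection{Other related works}

\textbf{$k$-center clustering with outliers.} With access to the whole input, there are a greedy $3$-approximation~\cite{CKMN} and an LP-based $2$-approximation~\cite{CGK}. The randomized greedy algorithms of~\cite{DYW,BVX} have ratio about $2$ with $O(k/\epsilon)$ centers, but discard extra outliers. The sampling results of~\cite{ADPR,COP,HJLW} also leave extra points uncovered. Theorem~\ref{the-lower} shows that a sublinear algorithm with $O(k)$ centers cannot reach ratio $2$ without such a relaxation.

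\textbf{Instances with large clusters.} Meyerson, O'Callaghan and Plotkin~\cite{MOP} analyzed uniform sampling for $k$-median under a lower bound on the cluster sizes. Huang, Jiang and Lou~\cite{HJL} improved the ratio to $1+\epsilon$ in Euclidean space. Recently, Carmel and Krauthgamer~\cite{CK} studied when uniform samples are coresets for $k$-means, and Jiang and Zhou~\cite{JZ} used large clusters to justify outlier removal by nearest-neighbor distances. These works focus on sums of distances. For $k$-center, a single unseen point can determine the cost. We know of no earlier ratio below $3$ for sublinear algorithms with $O(k)$ centers and exactly $z$ outliers on significant instances.

\textbf{Origins of the techniques.} Processing well-populated balls in order of radius is familiar from density nets~\cite{CDG} and individually fair clustering~\cite{JKL}. Selecting disjoint balls in this way gives ratio $3$ here. Our analysis borrows the telescoping identity of online gradient descent~\cite{Zin}, and our search in low-dimensional spans is in the spirit of~\cite{BHI}. Hiding a few points from the algorithm is a standard lower bound device; see, e.g.,~\cite{HJL}. Lines in high-dimensional grids were used for $\epsilon$-net lower bounds in~\cite{Alon,BS}, and large gaps between integral and fractional covers of partite hypergraphs appear in~\cite{AHK}. Lemma~\ref{lem-model} adapts the minimax proof of the dense model theorem~\cite{Gow,RTTV}.

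\subsection{Preliminaries}

Let $P\subset\R^d$ be a multiset of $n$ points. We write $\Ball(o,r)$ for a closed ball and $\dist(p,H)=\min_{h\in H}\|p-h\|$, with $\dist(p,\emptyset)=\infty$. The cost of a center set $H$ is
\[
\Delta^{-z}_\infty(P,H)=\min_{P'\subseteq P,\ |P'|=n-z}\ \max_{p\in P'}\dist(p,H),
\]
and $\ropt$ is the minimum cost of $k$ centers in $\R^d$. An optimal solution assigns each of its $n-z$ inliers to a nearest center, forming clusters $C^*_1,\dots,C^*_k$.

\begin{definition}[Significant instance~\cite{HLD}]
An instance is $(\epsilon_1,\epsilon_2)$-significant if $z\le\frac{\epsilon_2}{k}n$ and some optimal solution has $|C^*_j|\ge\frac{\epsilon_1}{k}n$ for all $j$.
\end{definition}

The original definition has $z=\frac{\epsilon_2}{k}n$. Our lower bounds hold for any prescribed $z=z(n)$ between $0$ and $\frac{\epsilon_2}{k}n$, so the difference does not matter.

\begin{definition}[Sublinear algorithm]
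A randomized algorithm is \emph{sublinear} if it reads $o(n)$ input points, possibly adaptively, when $k,\epsilon_1,\epsilon_2,d$ are fixed and $n\to\infty$. It \emph{achieves ratio $\alpha$ with $K$ centers} if, on every significant instance, with probability at least $1/2$ it returns $H$ with $|H|\le K$ and $\Delta^{-z}_\infty(P,H)\le\alpha\,\ropt$.
\end{definition}

We use two elementary facts.

\begin{lemma}
\label{lem-sample}
Let $S$ consist of at least $\frac{8k}{\epsilon_1}\ln\frac k\eta$ independent uniform samples from a significant instance. With probability at least $1-\eta$, we have $|S\cap C^*_j|\ge\frac{\epsilon_1}{2k}|S|$ for all $j$.
\end{lemma}
\begin{proof}
By the Chernoff bound, each $j$ fails with probability at most $\exp(-\frac{\epsilon_1|S|}{8k})\le\eta/k$.
\end{proof}

\begin{lemma}
\label{lem-spread}
Let $0<\delta<\alpha$. A ball of radius $\alpha-\delta$ contains at most $\alpha/\delta$ points with pairwise distances at least $\sqrt2\,\alpha$.
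\end{lemma}
\begin{proof}
The variance of $j$ such points $w_1,\dots,w_j$ is $\frac1{2j^2}\sum_{i,i'}\|w_i-w_{i'}\|^2\ge\alpha^2(1-1/j)$. It is also at most $(\alpha-\delta)^2\le\alpha^2(1-\delta/\alpha)$.
\end{proof}

\section{The upper bound}
\label{sec-upper}

\textbf{High-level idea.} Given a sample $S$ and an integer $b$, call a ball \emph{heavy} if it contains at least $b$ points of $S$. By Lemma~\ref{lem-sample}, we can choose $b$ so that all optimal balls are heavy. We do not know which heavy balls are optimal, so we cover all of them, each to within about $\rho$ times its radius.

The main task is to bound the number of greedy steps. If there are many steps, a typical sample point is used many times. Each time, it is near an uncovered point and also near the centers opened at its earlier uses. We average the distances between these with geometric weights, and show that they cannot all exceed $\rho+\delta$ times the radius.

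\begin{theorem}
\label{the-upper}
Let $\delta\in(0,0.01]$ and $\eta\in(0,1)$. Algorithm~\ref{alg-main} returns at most $\frac{102k}{\epsilon_1\delta^2}$ centers. On a significant instance, with probability at least $1-\eta$,
\[
\Delta^{-z}_\infty(P,H)\le(\rho+7\delta)\,\ropt .
\]
It reads $|S|=\lceil\frac{8k}{\epsilon_1}\ln\frac k\eta\rceil$ points and uses $d\,(|S|/\delta)^{O(1/\delta^2)}$ arithmetic operations.
\end{theorem}

\begin{remark}
Neither the algorithm nor its bounds depend on $z$ or $\epsilon_2$. The outliers may be a constant fraction of the input.
\end{remark}

\begin{algorithm}[h]
\caption{\textsc{Midpoint Greedy}}
\label{alg-main}
\textbf{Input:} Sampling access to $P$, and the parameters $k,\epsilon_1,\delta,\eta$.
\begin{enumerate}
\item Draw a uniform sample $S$ of size $\lceil\frac{8k}{\epsilon_1}\ln\frac k\eta\rceil$, and set $b=\lceil\frac{\epsilon_1}{2k}|S|\rceil$.
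\item For $p\in S$, let $\sigma_p$ be the least radius for which $\Ball(p,\sigma_p)$ is heavy. Initialize $H$ to the set of distinct locations $p$ with $\sigma_p=0$.
\item List the positive numbers $(1+\delta)^i\sigma_p/2$ that are at most $60\sigma_p$, for all $p\in S$ and integers $i\ge0$.
\item For each listed $r$ in increasing order, repeat the following until the search fails.
\begin{enumerate}
\item Use Lemma~\ref{lem-search} to search for a heavy $\Ball(o,r)$ containing a point $x$ with $\dist(x,H)>(\rho+\delta)r$.
\item Let $m$ be the mean of $b$ sample points in this ball, and add $(o+m)/2$ to $H$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} The orthogonal projection of $H$ onto $\R^d$ (the search adds auxiliary coordinates).
\end{algorithm}

\subsection{The number of centers}

For vectors $X,Y$ define
\[
\Phi(X,Y)=\Big(1+\frac q2\Big)\|X\|^2+\Big(1+\frac1{2q}\Big)\|Y\|^2-\langle X,Y\rangle .
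\]
The next two lemmas show that $\Phi$ is small on average within one greedy step, and large on average over the steps that use one sample point.

\begin{lemma}
\label{lem-ball}
Let $T\cup\{x\}\subseteq\Ball(o,r)$, where $r>0$ and $T$ is a finite nonempty multiset with mean $m$. For $h=(o+m)/2$,
\[
\frac1{|T|}\sum_{p\in T}\Phi\Big(\frac{x-p}r,\frac{h-p}r\Big)\le\rho^2 .
\]
\end{lemma}
\begin{proof}
Scale so that $r=1$. Put $g=o-m$, $e=x-o$ and $v=\frac1{|T|}\sum_p\|m-p\|^2$. Then $\|e\|\le1$ and $v+\|g\|^2=\frac1{|T|}\sum_p\|o-p\|^2\le1$. We have $x-p=(m-p)+g+e$ and $h-p=(m-p)+g/2$. Since $m-p$ averages to zero, the average of $\Phi$ equals
\[
\Big(1+\frac q2+\frac1{2q}\Big)v+\Big(\frac34+\frac q2+\frac1{8q}\Big)\|g\|^2+\frac{3+2q}2\langle g,e\rangle+\Big(1+\frac q2\Big)\|e\|^2 .
\]
Using $v\le1-\|g\|^2$ and $\|e\|\le1$, this is at most
\[
2+q+\frac1{2q}+\frac{3+2q}2\Big(\|g\|-\frac{\|g\|^2}{4q}\Big).
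\]
The expression in parentheses is at most $q$. The resulting bound is $(1+q)^2(1+2q)/(2q)=\rho^2$.
\end{proof}

\begin{lemma}
\label{lem-point}
Let $X_1,Y_1,\dots,X_l,Y_l$ have norm at most $2$, and suppose that $\|X_i-Y_j\|\ge\alpha\ge0$ whenever $j<i$. Then for every $\theta\in(0,1)$,
\[
\alpha^2\Big(l-\frac1\theta\Big)\le\sum_{i=1}^l\Phi(X_i,Y_i)+41\theta l .
\]
\end{lemma}
\begin{proof}
For $j<i$ let $\omega_{ij}=\theta(1-\theta)^{i-1-j}$, and put $W_i=\sum_{j<i}\omega_{ij}Y_j$. Row $i$ of $\omega$ sums to $1-(1-\theta)^{i-1}$, and each column sums to at most $1$. So the total weight is at least $l-1/\theta$, and
\begin{equation}
\alpha^2\Big(l-\frac1\theta\Big)\le\sum_{j<i\le l}\omega_{ij}\|X_i-Y_j\|^2\le\sum_{i=1}^l\Big(\|X_i\|^2+\|Y_i\|^2-2\langle X_i,W_i\rangle\Big).
\label{for-avg}
\end{equation}
For the last term, we use
\begin{align}
-2\langle X_i,W_i\rangle&=-\langle X_i,Y_i\rangle+\langle X_i,Y_i-2W_i\rangle\nonumber\\
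&\le-\langle X_i,Y_i\rangle+\frac q2\|X_i\|^2+\frac1{2q}\|Y_i-2W_i\|^2 .
\label{for-young}
\end{align}
Now $W_1=0$, $W_{i+1}=W_i+\theta(Y_i-W_i)$ and $\|Y_i-W_i\|\le4$. Telescoping gives
\[
0\le\|W_{l+1}\|^2\le2\theta\sum_{i=1}^l\langle W_i,Y_i-W_i\rangle+16\theta^2l .
\]
Since $\|Y_i-2W_i\|^2=\|Y_i\|^2-4\langle W_i,Y_i-W_i\rangle$, it follows that
\begin{equation}
\sum_{i=1}^l\|Y_i-2W_i\|^2\le\sum_{i=1}^l\|Y_i\|^2+32\theta l .
\label{for-tele}
\end{equation}
Combining (\ref{for-avg}), (\ref{for-young}) and (\ref{for-tele}) proves the lemma, because $16/q<41$.
\end{proof}

\begin{lemma}
\label{lem-count}
Step 4 adds at most $50|S|/(b\delta^2)$ centers.
\end{lemma}
\begin{proof}
Consider the first $J$ additions. Let addition $i$ use the radius $r_i$, the point $x_i$ and the $b$ sample points $T_i$, and let it open $h_i$. For $p\in T_i$ put
\[
X_{i,p}=\frac{x_i-p}{r_i},\qquad Y_{i,p}=\frac{h_i-p}{r_i}.
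\]
Both have norm at most $2$, since $x_i,h_i,p$ lie in one ball of radius $r_i$.

Suppose that $j<i$ and $p\in T_i\cap T_j$. The convex function $\lambda\mapsto\|X_{i,p}-\lambda Y_{j,p}\|$ is at most $2$ at $\lambda=0$. At $\lambda=r_j/r_i\in(0,1]$ it equals $\|x_i-h_j\|/r_i>\rho+\delta>2$. Hence $\|X_{i,p}-Y_{j,p}\|>\rho+\delta$.

For each $p\in S$, apply Lemma~\ref{lem-point} to the additions that use $p$, with $\theta=\delta/20$. Sum over $p$, and apply Lemma~\ref{lem-ball} to each $T_i$. This gives
\[
(\rho+\delta)^2\Big(Jb-\frac{20|S|}\delta\Big)\le Jb\,(\rho^2+2.05\delta).
\]
As $\rho^2+4.1\delta\le(\rho+\delta)^2\le5$, we obtain $2\delta Jb\le100|S|/\delta$.
\end{proof}

\subsection{Finding an uncovered ball}

\begin{lemma}
\label{lem-search}
Let $S$ and $H$ lie in a Euclidean space $E$, and let $r>0$. Suppose that some heavy ball of radius at most $(1-\delta)r$ in $E$ contains a point at distance more than $(\rho+2\delta)r$ from $H$. Then we can find $o',x'\in E\oplus\R^2$ such that $\Ball(o',r)$ is heavy and contains $x'$, and $\dist(x',H)>(\rho+\delta)r$. The search takes $\dim(E)\cdot((|S|+|H|)/\delta)^{O(1/\delta^2)}$ operations. Without the hypothesis, it either finds such a pair or reports failure.
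\end{lemma}
\begin{proof}
Let $o$ be the center of the ball and $x$ the distant point. Move the origin to a sample point in the ball and scale so that $r=1$. Then $\|o\|\le1$ and $\|x\|\le2$. Put $\gamma=\delta/3$.

Start with the subspace $U=\{0\}$, and write $w^\perp$ for the component of $w$ orthogonal to $U$. While some $w\in S\cup H$ and $y\in\{o,x\}$ satisfy $|\langle y^\perp,w^\perp\rangle|>\gamma\|w^\perp\|$, replace $U$ by the span of $U$ and $w$. Each replacement decreases $\|o^\perp\|^2+\|x^\perp\|^2$ by more than $\gamma^2$. So the final $U$ is spanned by at most $5/\gamma^2$ points of $S\cup H$.

Define $\tilde o,\tilde x\in U\oplus\R^2$ by keeping the components in $U$, and replacing $o^\perp,x^\perp$ by two vectors of $\R^2$ with the same norms and inner product. This preserves $\|o\|$, $\|x\|$ and $\|o-x\|$. For $y\in\{o,x\}$ and $w\in S\cup H$,
\[
\big|\,\|\tilde y-w\|^2-\|y-w\|^2\big|=2|\langle y^\perp,w^\perp\rangle|\le2\gamma\|w^\perp\|\le2\gamma\|\tilde y-w\| .
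\]
Thus each such distance changes by at most $2\gamma$. Round $\tilde o,\tilde x$ to a $\gamma$-net of the ball of radius $2$ in $U\oplus\R^2$. All relevant distances have now changed by at most $\delta$, so the rounded pair has the required properties.

The search enumerates the origin, the points spanning $U$, and all pairs from a grid net of size $(1/\delta)^{O(1/\delta^2)}$. It checks each pair directly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-upper}]
Step 2 opens at most $|S|/b\le2k/\epsilon_1$ centers. Together with Lemma~\ref{lem-count}, this gives the bound on $|H|$. There are $O(|S|/\delta)$ listed radii, and each addition creates two coordinates. The running time follows from Lemma~\ref{lem-search}.

We claim that every heavy ball in $\R^d$, of radius $r_0$ say, lies within distance $(\rho+7\delta)r_0$ of $H$. It suffices to show this before the projection, which does not increase distances to points of $\R^d$. Choose a sample point $p$ in the ball, so that $\sigma_p\le2r_0$. If $\sigma_p=0$, then $p\in H$ and the claim holds. Assume $\sigma_p>0$.

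If $r_0\le50\sigma_p$, the list contains some $r$ with $\frac{r_0}{1-\delta}\le r\le\frac{(1+\delta)r_0}{1-\delta}$. When the search at this radius fails, Lemma~\ref{lem-search} shows that every point of the ball is within $(\rho+2\delta)r\le(\rho+7\delta)r_0$ of $H$.

If $r_0>50\sigma_p$, apply the previous case to $\Ball(p,\sigma_p)$ to get $\dist(p,H)\le2.2\sigma_p$. Every point of the ball is then within $2r_0+2.2\sigma_p<2.05r_0$ of $H$. This proves the claim.

By Lemma~\ref{lem-sample}, with probability at least $1-\eta$ all $k$ optimal balls are heavy. In that case, all $n-z$ optimal inliers are within $(\rho+7\delta)\ropt$ of $H$.
\end{proof}

\section{The lower bound}
\label{sec-lower}

\textbf{High-level idea.} We build many instances that differ only in a few hidden points. The visible points represent axis-parallel lines of a grid, and the possible optimal centers represent grid points. A grid point on $D$ visible lines can be the center of a large cluster, and we hide a \emph{witness} on the far side of its ball. One center can serve, to within $\rho-\delta$, only the witnesses along $O(1/\delta^2)$ lines. We choose the visible lines so that they form $k_0$ clusters, while $\Omega(Dk_0)$ lines are needed to cover all the possible centers.

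\begin{theorem}
\label{the-lower}
There is an absolute constant $c>0$ with the following property. Fix $\epsilon_1,\delta\in(0,1)$ and $\epsilon_2>0$. For all sufficiently large $k$, in a dimension depending only on $k$, no sublinear algorithm achieves ratio $\rho-\delta$ with
\[
K\le c\,\delta^2\,k\sqrt{\frac{\log k}{\log\log k}}
\]
centers on $(\epsilon_1,\epsilon_2)$-significant Euclidean instances.
\end{theorem}

\subsection{Hiding the witnesses}

Let $V\subset\R^d$ be finite, with positive weights summing to $1$. A \emph{scenario} on $V$ consists of:
\begin{itemize}
\item $k$ centers with pairwise distances at least $\sqrt2$;
\item an assignment of each point of $V$ to a nearest center, at distance at most $1$;
\item a set $W$ of at most $k$ witnesses, each within distance $1$ of some center.
\end{itemize}

\begin{lemma}
\label{lem-hide}
Consider a distribution on finitely many scenarios on $V$. Suppose that every center always receives weight at least $\mu$, where $\mu(1-\epsilon_2/k)>\epsilon_1/k$. Let $\alpha\le3$, and suppose that every fixed set $H$ of at most $K$ points satisfies
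\[
\Pr\big[\dist(p,H)\le\alpha\text{ for all }p\in V\cup W\big]\le1/10 .
\]
Then no sublinear algorithm achieves ratio $\alpha$ with $K$ centers in $\R^{d+k}$.
\end{lemma}
\begin{proof}
Form a base array of length $n$. It has $n-z$ copies of points of $V$, in proportion to their weights up to rounding. It also has $z$ \emph{isolated} points, at distance at least $100$ from each other and from all points of all scenarios.

Draw a scenario with centers $o_1,\dots,o_k$, and let $f_1,\dots,f_k$ be the unit vectors of the $k$ extra coordinates. The hidden points are $K+1$ copies of each witness, and the $2k^2$ \emph{pins} $o_j\pm f_i$. Write them over uniformly random distinct positions among the $n-z$ non-isolated ones. Their number does not depend on $n$.

We first check that $\ropt=1$. The scenario has cost at most $1$. Consider a ball of radius less than $1$. The projection of its center to $\R^d$ is at distance less than $1/\sqrt2$ from at most one $o_j$. The ball contains at most $k$ pins of this $o_j$, since it contains no antipodal pair. For any other $o_j$, its intersection with $o_j+\mathrm{span}(f_1,\dots,f_k)$ has radius less than $1/\sqrt2$, so it contains at most one pin. The ball therefore contains fewer than $2k$ pins and isolated points altogether. Hence $k$ such balls miss more than $z$ points, and the scenario is optimal. Its clusters have size at least $\mu(n-z)-O(1)$, so the instance is significant for large $n$.

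Fix the random bits of the algorithm and run it on the base array, stopping it if it exceeds its query bound. With probability $1-o(1)$, no position that it reads is overwritten, so it behaves identically on the actual instance. Suppose that it returns $H$ with $|H|\le K$ on the base array. This set is independent of the scenario. Apply the hypothesis to its projection onto $\R^d$. With probability at least $9/10$, some point of $V\cup W$ is farther than $\alpha$ from $H$. That point has at least $K+1$ copies, and at least $z-K$ isolated points are also farther than $\alpha$. Thus $\Delta^{-z}_\infty(P,H)>\alpha$. The success probability is at most $1/10+o(1)$.
\end{proof}

\subsection{A family of lines}

For an integer $D\ge6$, set
\[
L=10D,\qquad\beta=\frac1{10L},\qquad\xi=\beta^{3D},\qquad t=\frac4{(\beta\xi)^2},\qquad s=Lt^2,\qquad M=\frac{s^{L-1}}{10}.
\]
Note that $s^L=\exp(O(D^2\log D))$. A \emph{line in direction $i$} of the grid $[s]^L$ is obtained by fixing all coordinates except the $i$-th. There are $Ls^{L-1}=M/\beta$ lines.

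\begin{lemma}
\label{lem-lines}
There is a set $\cR$ of at least $0.9M$ lines with the following property. Let $\cA\subseteq\cR$ have size at least $M/3$, and let $\cB$ be any set of at most $M$ lines of the grid with $\cA\cap\cB=\emptyset$. Then some grid point lies on at least $D$ lines of $\cA$ and on no line of $\cB$.
\end{lemma}

We choose $\cR$ by including each line independently with probability $\beta$. Let $\nu=\mathbf 1_{\cR}/\beta$. A function on the lines in direction $i$ is identified with a function on $[s]^L$ that does not depend on coordinate $i$. In this subsection, $\E$ denotes the average over the grid.

Let $\cT_i$ consist of all products $\prod_{j\ne i}u_j$, where $u_j$ is $\{0,1\}$-valued and depends on neither coordinate $i$ nor coordinate $j$. Let $\Psi_i$ be the convex hull of $\cT_i\cup(-\cT_i)$. Before proving Lemma~\ref{lem-lines}, we show that functions supported on $\cR$ can be replaced by bounded ones when tested against $\Psi_i$.

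\begin{lemma}
\label{lem-model}
There is a choice of $\cR$ with $|\cR|\ge0.9M$ such that the following holds for every $i$. For each function $u$ on the lines in direction $i$ with $0\le u\le\nu$, there is a $[0,1]$-valued function $\varphi$ on these lines with
\[
|\E[(u-\varphi)\psi]|\le\xi\qquad\text{for all }\psi\in\Psi_i .
\]
\end{lemma}
\begin{proof}
Write $\psi_+=\max\{\psi,0\}$. Since $|\cT_i|\le2^{(L-1)s^{L-2}}$, there are at most $\exp(tLs^{L-2})$ averages $\psi'$ of $t$ members of $\cT_i\cup(-\cT_i)$. For each of them, Hoeffding's inequality gives
\[
\Pr\big[\E[(\nu-1)\psi'_+]>\xi/2\big]\le\exp\big(-2s^{L-1}(\beta\xi/2)^2\big)=\exp(-2tLs^{L-2}).
\]
By a union bound, and the Chernoff bound for $|\cR|$, we can fix $\cR$ with $|\cR|\ge0.9M$ such that none of these events occurs for any $i$.

Given $\psi\in\Psi_i$, sample $t$ terms independently from a convex combination representing it. This shows that some average $\psi'$ has $\E|\psi-\psi'|\le1/\sqrt t=\beta\xi/2$. As $|\nu-1|\le1/\beta$, we get $\E[(\nu-1)\psi_+]\le\xi$. The choice $\varphi=\mathbf 1_{\psi>0}$ then satisfies
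\[
\E[(u-\varphi)\psi]\le\E[\nu\psi_+]-\E[\psi_+]\le\xi .
\]
By the minimax theorem, a single $[0,1]$-valued $\varphi$ satisfies this for all $\psi\in\Psi_i$. The absolute value follows from $\Psi_i=-\Psi_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-lines}]
Take $\cR$ from Lemma~\ref{lem-model}. On the lines in direction $i$, put $u_i=\mathbf 1_{\cA}/\beta$ and $g_i=1-\mathbf 1_{\cB}$. Let $\varphi_i$ be the function that Lemma~\ref{lem-model} provides for $u_i$. It suffices to find $I\subseteq[L]$ with $|I|=D$ and
\begin{equation}
\E\Big[\prod_{i\in I}u_i\prod_{i\notin I}g_i\Big]>0 .
\label{for-goal}
\end{equation}
Indeed, at a point where the product is positive, the lines with directions in $I$ belong to $\cA$, hence not to $\cB$. The other lines through the point also avoid $\cB$.

Let $\bar\varphi=\frac1L\sum_i\varphi_i$. Since $1\in\Psi_i$, we have $\E\bar\varphi\ge|\cA|/M-\xi\ge0.33$. So $\bar\varphi\ge0.2$ on at least a $0.13$ fraction of the grid. At each such point, at least $L/10=D$ of the values $\varphi_i$ are at least $0.1$. The lines of $\cB$ cover at most a fraction $M/s^{L-1}=0.1$ of the grid. There are at most $2^L$ choices of $I$, so one of them satisfies
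\begin{equation}
\E\Big[\prod_{i\in I}\varphi_i\prod_{i\notin I}g_i\Big]\ge0.03\cdot10^{-D}\,2^{-L}.
\label{for-model}
\end{equation}

Now replace $\varphi_i$ by $u_i$, for one $i\in I$ at a time. In each step, the product of the other factors is $\beta^{-D}\prod_{j\ne i}v_j$, where $v_j$ takes values in $[0,1]$ and does not depend on coordinate $j$. Fix coordinate $i$, and threshold each $v_j$ at an independent uniform level in $[0,1]$. This writes $\prod_{j\ne i}v_j$ as a convex combination of members of $\cT_i$. Its average over coordinate $i$ therefore belongs to $\Psi_i$. So each step changes the left side of (\ref{for-model}) by at most $\beta^{-D}\xi$.

The total change is at most $D\beta^{2D}=D(100D)^{-2D}$. For $D\ge6$ this is smaller than $0.03\cdot10240^{-D}$, the right side of (\ref{for-model}). This proves (\ref{for-goal}).
\end{proof}

A \emph{star} is a set of $D$ lines through a common point, its \emph{hub}. Let $k_0=M/(2D)$, which is an integer.

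\begin{lemma}
\label{lem-stars}
There are $k_0$ stars, with distinct hubs and no line in common, with the following property. Let $\cA_0$ be the set of their lines. Let $G$ be the set of grid points, other than the hubs, that lie on at least $D$ lines of $\cA_0$. Then $G$ cannot be covered by at most $Dk_0/6$ lines.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem-lines} $k_0$ times, with $\cB$ the lines already used and $\cA=\cR\setminus\cB$. This is allowed since $|\cB|\le M/2$ and $|\cA|\ge0.4M$. Each application gives a star whose hub lies on no earlier line. In the end, $|\cA_0|=M/2$.

Given at most $Dk_0/6=M/12$ lines, add one line from each star, and call the resulting set $\cB$. Then $|\cB|\le M/12+k_0\le M/6$. Lemma~\ref{lem-lines}, with $\cA=\cA_0\setminus\cB$, gives a point on $D$ lines of $\cA_0$ and on no line of $\cB$. This point is not a hub, so it is an uncovered point of $G$.
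\end{proof}

\subsection{The Euclidean embedding}

Let $e_0,e_1,\dots,e_s$ be orthonormal. For $x\in[s]^L$, define the unit vector
\[
y_x=\bigotimes_{i=1}^L\big(\sqrt q\,e_0+\sqrt{1-q}\,e_{x_i}\big).
\]
For a line $\ell$ in direction $i$, define the unit vector $y_\ell$ by the same formula, with the $i$-th factor replaced by $e_0$. If $\mathrm{ham}$ denotes Hamming distance, then
\[
\langle y_x,y_{x'}\rangle=q^{\mathrm{ham}(x,x')},\qquad\langle y_x,y_\ell\rangle=\sqrt q\cdot q^{\mathrm{ham}(x,\ell)} .
\]
Put $a=1/\sqrt{1-q}=1/(2q)$. The visible points, centers and witnesses are
\[
p_\ell=a\sqrt q\,y_\ell,\qquad o_x=a\,y_x,\qquad w_x=(a+1)\,y_x .
\]
They all have norm less than $3$. Moreover,
\begin{equation}
\|w_x-o_x\|=1,\qquad\|o_x-o_{x'}\|^2\ge2a^2(1-q)=2\quad(x\ne x'),
\label{for-geom1}
\end{equation}
and
\begin{equation}
\|p_\ell-o_x\|^2=a^2\big(1+q-2q^{1+\mathrm{ham}(x,\ell)}\big)\ge1,\quad\text{with equality if }x\in\ell .
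\label{for-geom2}
\end{equation}

\begin{lemma}
\label{lem-cap}
For any point $h$, the set $N_h=\{x:\|w_x-h\|\le\rho-\delta\}$ is covered by at most $9/\delta^2$ lines.
\end{lemma}
\begin{proof}
If $\mathrm{ham}(x,x')\ge2$, then by (\ref{for-rho}),
\[
\|w_x-w_{x'}\|^2\ge2(a+1)^2(1-q^2)=2(1+2q)^2(1+q)=2\rho^2 .
\]
By Lemma~\ref{lem-spread}, a subset of $N_h$ with pairwise Hamming distances at least $2$ has at most $3/\delta$ points. Take a maximal such subset. Every other point of $N_h$ is at Hamming distance $1$ from one of its members $x$. Neighbors of $x$ in different directions are at Hamming distance $2$ from each other. So at most $3/\delta$ lines cover $x$ and all its neighbors in $N_h$.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{the-lower}]
Let $D$ be the largest integer with $20s^{2L}\le k$. Then $D=\Omega(\sqrt{\log k/\log\log k})$, and it suffices to treat $K\le\delta^2Dk/432$. Put $J=\lfloor k/(k_0+1)\rfloor$. We have $J\ge10s^L$ and $J\ge k/(4k_0)$.

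The set $V$ consists of $J$ translated copies of $\{p_\ell:\ell\in\cA_0\}$, with weight $1$ per point, and $k-J(k_0+1)$ filler points of weight $D$. The origins of the copies and the fillers are at distance at least $100$ from each other. The total weight is at most $kD$ before we normalize it to $1$.

Draw a scenario as follows. Each filler is its own center. In each copy, use the $k_0$ centers corresponding to the hubs. In addition, independently for each copy, choose a uniform $x\in G$, and add the center $o_x$ and the witness $w_x$. Assign to $o_x$ the points of $D$ lines of $\cA_0$ through $x$. Assign every other $p_\ell$ to the hub of its star.

By (\ref{for-geom1}) and (\ref{for-geom2}), this is a scenario. As $x$ is not a hub, each star has at most one line through $x$. So every center receives normalized weight at least $\mu=(D-1)/(kD)$. For large $k$ we have $\mu(1-\epsilon_2/k)>\epsilon_1/k$.

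Fix $H$ with $|H|\le K$. Each point of $H$ is within $\rho-\delta$ of possible witnesses in at most one copy. So at least $J/2$ copies have at most $2K/J\le\delta^2Dk_0/54$ such points. In each of these copies, Lemma~\ref{lem-cap} shows that the grid points whose witnesses are served lie on at most $Dk_0/6$ lines. By Lemma~\ref{lem-stars}, some $x\in G$ has $\dist(w_x,H)>\rho-\delta$, and this $x$ is chosen with probability at least $s^{-L}$.

All witnesses are therefore served with probability at most $(1-s^{-L})^{J/2}\le e^{-5}<1/10$. Lemma~\ref{lem-hide} completes the proof.
\end{proof}

\section{Future Work}

Theorems~\ref{the-upper} and~\ref{the-lower} determine the limiting ratio for a linear number of centers, but leave two quantitative questions open. First, the number of centers needed for a fixed ratio strictly between $2$ and $\rho$ lies between $\Omega(k\sqrt{\log k/\log\log k})$ and $O(k\log k)$, and we do not know its order. Second, we do not know the best ratio with $Ck$ centers for a given $C$. Our results are theoretical. A practical version of Algorithm~\ref{alg-main} would need a faster search than the enumeration in Lemma~\ref{lem-search}.

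\appendix
\section{Extensions}
\label{sec-ext}

We prove the remaining lower bounds of Table~\ref{tab-1}. Fix $\epsilon_1,\delta\in(0,1)$ and $\epsilon_2>0$, and let $k$ be sufficiently large. The upper bound $2$ holds because $\lceil\frac k{\epsilon_1}\ln(2k)\rceil$ uniform samples meet all optimal clusters with probability at least $1/2$.

\subsection{For other numbers of centers}

\begin{theorem}
\label{the-other}
In Euclidean space of sufficiently high dimension, no sublinear algorithm achieves (i) ratio $3-\delta$ with $K\le k+\delta(1-\epsilon_1)k/100$ centers, or (ii) ratio $2-\delta$ with any number $K$ of centers independent of $n$ and $d$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem-hide} with uniform weights.

(i) Let $N=\lfloor(1-\epsilon_1)k/2\rfloor$. Let $V$ consist of orthonormal vectors $e_1,\dots,e_N$ and $k-2$ fillers, far from the origin and from each other. Choose $i\in[N]$ uniformly. The centers are the fillers, $0$ and $2e_i$. The point $e_i$ is assigned to $2e_i$, and the witness is $3e_i$. The weight condition holds with $\mu=1/(N+k-2)$. A set $H$ serving $V$ spends $k-2$ points on the fillers. By Lemma~\ref{lem-spread}, it serves the witness with probability at most $3(K-k+2)/(\delta N)\le1/10$.

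(ii) Let $V$ consist of $k$ distant points, one of them the origin. Choose $i$ uniformly from $[N]$, where $N\ge20K/\delta$. Give the origin the center $e_i$ and the witness $2e_i$, and let the other points be their own centers. By Lemma~\ref{lem-spread}, the witness is served with probability at most $2K/(\delta N)\le1/10$.
\end{proof}

\subsection{For the general metric}

Here the centers are input points, and a sublinear algorithm makes $o(n)$ distance queries.

\begin{theorem}
In general metrics, no sublinear algorithm achieves a ratio below $4$ with $K\le(1-\delta)k\ln k$ centers, or a ratio below $2$ with any $K$ independent of $n$.
\end{theorem}
\begin{proof}
Take $z$ isolated points, at distance $100$ from all other points. Among the remaining positions, choose at random $k$ hubs and $K+1$ leaves for each hub. Call all other points ordinary, and assign each to an independent uniform hub. Join each hub to its leaves and its ordinary points by edges of length $1$, and join every two ordinary points by an edge of length $2$. Use shortest-path distances. The hubs form an optimal solution of radius $1$, and the instance is significant with probability $1-o(1)$.

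Run the algorithm as if all non-isolated points were ordinary. With probability $1-o(1)$, no position that it queries or returns is a hub or a leaf. Its output $H$ in this run is independent of the assignment to hubs. At least $z-K$ isolated points are at distance $100$ from $H$, and all leaves are at distance at least $2$. So the cost is at least $2$.

If $K\le(1-\delta)k\ln k$, then by the coupon collector's theorem, with probability tending to $1$ as $k\to\infty$ some hub has none of its ordinary points in $H$. Its $K+1$ leaves are at distance at least $4$ from $H$, so the cost is at least $4$.
\end{proof}

\end{document}
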